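# Low-Rank Contextual RLHF with an Unknown Link for Every Comparison: Rank Two Restores the Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for low-rank contextual reinforcement learning from human feedback (RLHF) assume that one known link turns reward gaps into choice probabilities. We ask what is lost when every pair of answers has its own unknown link and is labeled only once. For a homogeneous population, such heteroskedasticity is known to force the cube-root rate. We show that for the bilinear reward $x^\top\Theta^*\phi(s,a)$ the answer depends on the singular value ratio $\kappa=\sigma_2/\sigma_1$ of $\Theta^*$. With regular features and randomly assigned annotators, the minimax rate for both estimation and policy learning is

$$
\sqrt{\frac{r(d_x+d_\phi)}{N}}+\min\left\{\Big(\frac{d_\phi}{N}\Big)^{1/3},\ \sqrt{\frac{d_\phi}{\kappa N}}\right\}.
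$$

Thus, once users disagree along a second direction, the Bradley-Terry-Luce assumption can be dropped at the cost of a constant factor. When the context density is known, a polynomial-time algorithm attains this rate without logarithmic factors and without knowing $\kappa$. When it is unknown, a rank statistic attains the parametric rate up to a logarithm for every fixed $\kappa>0$.

***Keywords***: Heteroskedasticity, Low-rankness, Minimax Rate, Offline Reinforcement Learning

## 1 Introduction

RLHF learns a reward from choices between pairs of answers. To do so, it needs a model of how rewards produce choices. The usual one is the Bradley-Terry-Luce (BTL) model, in which the choice probability is the logistic function $\Lambda$ of the reward gap. Lee, Sun and Liu (2024) adapt it to heterogeneous users. They give a user with context $x\in\mathbb R^{d_x}$ the reward $x^\top\Theta^*\phi(s,a)$, where $\phi(s,a)\in\mathbb R^{d_\phi}$ and $\Theta^*$ has rank $r$. From $N$ labels, they obtain a sub-optimality gap of order $\sqrt{r(d_x+d_\phi)/N}$.

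BTL treats all comparisons as equally easy to judge. Yet two short sentences are easier to compare than two long proofs with the same reward gap, and the order or layout of a pair may bias everyone who sees it. Lee, Sun and Liu observe that a rationality level depending linearly on the *annotator* is absorbed by their reward. A noise level depending on the *comparison* is not absorbed, and it biases the likelihood fit (Remark 1). This suggests our question:

> How much does it cost to let every comparison have its own unknown link?

There are two reasons to expect a high cost. The first is the **number of nuisance parameters**: there are $N$ unknown functions and $N$ binary labels. The second is the **cube-root barrier**: in a homogeneous population, even an unknown temperature rules out root-$N$ estimation (Chen and Khan, 2003).

We find that heterogeneity removes the barrier. For a comparison with feature difference $\varphi$, the vector $\Theta^*\varphi$ describes which users favor which answer. An unknown link hides the length of this vector but not its direction. At rank one the direction is only a sign, so it locates $\Theta^*$ precisely only through the rare comparisons near a tie. At rank two it is an angle, and a constant fraction of the comparisons are informative. Rank, which is only a cost under BTL, therefore also supplies information.

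Our Pessimism with Aligned Directions (PAD) algorithm has three components.

1. **Estimating the context subspace.** A moment matrix has the correct column space whatever the links are, although its row space is distorted.
2. **Aligning directions.** A stochastic iteration removes the distortion by using the part of each observation orthogonal to the current prediction.
3. **Deriving the pessimistic policy.** A data-driven confidence radius adapts to the amount of disagreement.

We prove matching upper and lower bounds over the whole transition from rank one to higher rank. The main difficulty is that near rank one, $d_\phi$ of the parameters carry much less information than the others. The curvature and the noise of the iteration must both be tracked separately in these two groups.

### 1.1 Related Work

- **RLHF beyond BTL:** The pessimistic guarantees of Zhu, Jordan and Jiao (2023) and Lee, Sun and Liu (2024) use a known link. Kallus (2025) allows an unknown link shared by all comparisons, and points to maximum score estimation when it is not shared. Khorasani, Mikkola and Grossglauser (2026) use prompt-dependent noise scales, noting that binary probabilities identify only standardized reward gaps. Kang (2026) studies a different benefit of user diversity, its effect on regret in personalized alignment.

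- **Heteroskedastic Binary Choice:** The maximum score estimator (Manski, 1975) converges at rate $N^{-1/3}$ (Kim and Pollard, 1990), and the information bound in its model is zero (Chamberlain, 1986). Mukherjee, Banerjee and Ritov (2021) obtain the minimax rate $(d/N)^{1/3}$ in growing dimension, which is the cube-root term of our formula. Faster rates are known under smoothness (Horowitz, 1992) or with an additive special regressor whose coefficient is normalized to one (Lewbel, 2000). The latter is the closest idea to ours, since our contexts are also excluded from the noise. Here, however, they enter multiplicatively with unknown coefficients, and exclusion alone is not enough: it also holds in our rank-one lower bound.

- **Tools We Adapt:** The first stage uses the average derivative identity (Stoker, 1986), which Kang, Hsieh and Lee (2022) apply to low-rank subspaces. Eliminating unknown gains by observing several signals is familiar from blind calibration (Balzano and Nowak, 2007). Updating within a band around the current boundary comes from halfspace learning (Balcan, Broder and Zhang, 2007; Zhang and Li, 2021). Our last estimator modifies those of Han (1987) and Cavanagh and Sherman (1998).

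To our knowledge, the recovery of the parametric rate at rank two and the sharp dependence on $\kappa$ are new.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The $i$-th row of $A$, viewed as a column vector, is $A_i$. For a matrix with two rows, $\|A\|_\mu^2=\mu\|A_1\|^2+\|A_2\|^2$. The constants $c,C,C_0,C_1,\dots$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on the regularity constant $L\ge1$ of Section 4.1.

## 2 Problem Formulation

### 2.1 Contextual Preference Model with Comparison-Specific Links

A comparison $\zeta=(s,a_0,a_1)$ consists of a query and two answers. Let $\varphi=\phi(s,a_1)-\phi(s,a_0)$. We observe $N$ independent copies of $(x,\zeta,y)$, where $y\in\{0,1\}$ and

$$
\mathbb P(y=1\mid x,\zeta)=F_\zeta(x^\top\Theta^*\varphi). \tag{1}
$$

The increasing links $F_\zeta$ are unknown, and their dependence on $\zeta$ is only assumed to be measurable.

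The links absorb the scale of the reward, so we normalize $\|\Theta^*\|_F=1$. We assume $\operatorname{rank}(\Theta^*)\le r$ for a known $2\le r\le\min\{d_x,d_\phi\}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Theta^*$ and put $\kappa^*=\sigma_2/\sigma_1$. Rank one is the case $\kappa^*=0$.

### 2.2 Value of Policy

Let $\rho$ be a known deployment distribution of $(x,s)$. Following Lee, Sun and Liu (2024), a policy is a map $\pi(x,s)$ in the personalization problem and a map $\pi(s)$ in the distribution shift problem. In both cases, let

$$
G_\pi=\mathbb E_\rho[x\,\phi(s,\pi)^\top],\qquad J(\pi)=\langle\Theta^*,G_\pi\rangle,\qquad \mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi),
$$

where $\pi^*$ maximizes $J$. We assume that these expectations are finite and that maxima over policies are attained.

Our concentrability coefficient is $C^*=\|G_{\pi^*}\|_F$. Under Assumption 1 below, it is equivalent up to constants to their coefficient before truncation.

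## 3 Algorithm

PAD uses tuning constants $R,\alpha,C_1,C_2$, which depend only on $L$ and are fixed in the proofs. It splits the sample into two parts of size $n=\lfloor N/2\rfloor$.

### 3.1 Estimation of the Context Subspace

Let $p_x$ be the context density, and define $\ell=-\nabla\log p_x$ and $g=(y-\tfrac12)\ell(x)$. When $x$ is independent of $\zeta$, integration by parts gives

$$
\mathbb E[g\mid\zeta]=\lambda(\zeta)\,\Theta^*\varphi,\qquad \lambda(\zeta)=\mathbb E_xF_\zeta'(x^\top\Theta^*\varphi)>0. \tag{2}
$$

Hence $\mathbb E[g\varphi^\top]=\Theta^*S$ for the unknown matrix $S=\mathbb E[\lambda\varphi\varphi^\top]$. We compute the singular value decomposition

$$
\hat\Gamma=\frac1n\sum_{t=1}^n g_t\varphi_t^\top=\sum_j\hat\sigma_ju_jv_j^\top
$$

and set

$$
\eta=C_1\sqrt{\frac{d_x+d_\phi}{n}},\qquad
h=\max\Big\{\Big(\frac{d_\phi}{n\hat\sigma_1^2}\Big)^{1/3},\frac{R\eta}{\hat\sigma_1}\Big\},\qquad
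\mu_j=\max\Big\{\frac{\hat\sigma_j}{\hat\sigma_1},h\Big\}.
$$

### 3.2 Alignment of Directions

It remains to estimate the vectors $\Theta^{*\top}u_j$, $j\le r$, up to a common positive factor. We estimate them in pairs $(1,j)$.

For $j=2,\dots,r$, let $\mathcal K_j$ be the set of $A\in\mathbb R^{2\times d_\phi}$ such that

$$
\langle A_1,v_1\rangle=1,\qquad \|A_1\|\le R,\qquad \|A_2\|\le R\mu_j .
$$

If $\mu_j>h$, we also require

$$
\langle\xi_1A_1+\xi_2A_2/\mu_j,\ \xi_1v_1+\xi_2v_j\rangle\ge\|\xi\|^2/R\quad\text{for all }\xi\in\mathbb R^2. \tag{3}
$$

This $2\times2$ linear matrix inequality keeps $A$ away from rank one. The set $\mathcal K_j$ is convex and compact.

For $a\in\mathbb R^2$, define the orthogonal projection

$$
M(a)=\begin{cases}I-aa^\top/\|a\|^2,&\|a\|>h,\\ I,&\|a\|\le h.\end{cases}
$$

The first case discards the component affected by the unknown factor $\lambda$. The second retains the sign information near ties.

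Let $\tilde g=(u_1^\top g,u_j^\top g)^\top/\hat\sigma_1$. Starting from the matrix $A^{(1)}$ with rows $v_1$ and $\mu_jv_j$, we iterate for $t=1,\dots,n$:

$$
A^{(t+1)}=\operatorname{Proj}_{\mathcal K_j}\Big(A^{(t)}+\frac{\operatorname{diag}(1/\mu_j,1)}{\alpha(t+1)}\,M(A^{(t)}\varphi_{n+t})\,\tilde g_{n+t}\varphi_{n+t}^\top\Big). \tag{4}
$$

The projection is taken in the norm $\|\cdot\|_{\mu_j}$.

Let $\hat w_j$ be the second row of the final iterate of run $j$, and let $\hat w_1$ be the first row of the final iterate of run $2$. Our estimate is

$$
\hat\Theta=\tilde\Theta/\|\tilde\Theta\|_F,\qquad \tilde\Theta=\sum_{j=1}^ru_j\hat w_j^\top. \tag{5}
$$

### 3.3 Pessimism with an Adaptive Radius

Define the confidence radius and the pessimistic value by

$$
\beta=C_2\Big(r\eta^2+\frac{d_\phi}{n\mu_2}\Big)^{1/2},\qquad \hat J(\pi)=\langle\hat\Theta,G_\pi\rangle-\beta\|G_\pi\|_F .
$$

> **Algorithm 1 (PAD).**
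> 1. Compute $\hat\Gamma$ and its singular value decomposition from the first $n$ observations.
> 2. For $j=2,\dots,r$, run (4) on the next $n$ observations.
> 3. Form $\hat\Theta$ by (5) and return $\hat\pi\in\arg\max_\pi\hat J(\pi)$.

Computing $\hat\Theta$ and $\beta$ takes one singular value decomposition and $(r-1)n$ second-order cone projections, so it takes polynomial time. The last step is the usual planning problem of linear pessimism.

## 4 Theory

### 4.1 Assumptions

Call a random vector *$L$-regular* if its orthogonal projection onto every nonzero subspace of dimension at most five has a density $p$ with

$$
L^{-1}\mathbf 1\{\|z\|\le1/L\}\le p(z)\le Le^{-\|z\|^2/L}.
$$

Standard Gaussian vectors are regular with a dimension-free constant. So are isotropic log-concave sub-Gaussian vectors, by standard density bounds (Lovász and Vempala, 2007).

**Assumption 1 (Design).** The context $x$ is independent of $\zeta$, and both $x$ and $\varphi$ are $L$-regular.

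**Assumption 2 (Links).** Each $F_\zeta:\mathbb R\to[0,1]$ is continuously differentiable, with $L^{-1}e^{-Lt^2}\le F_\zeta'(t)\le L$ for all $t$.

**Assumption 3 (Known Context Density).** The density $p_x$ is known, positive and continuously differentiable. For every unit vector $u$, the variable $u^\top\ell(x)$ has sub-Gaussian norm at most $L$.

Independence holds when annotators are assigned at random. Assumption 2 covers logistic and probit links with comparison-specific temperatures and offsets in bounded ranges, as well as their mixtures. Theorem 4 does not need Assumption 3.

**Remark 1 (The BTL fit is biased).** Let $x$ and $\varphi$ be standard Gaussian and $\Theta^*=(e_1e_1^\top+e_2e_2^\top)/\sqrt2$. Take $F_\zeta(t)=\Lambda(\tau t)$ with $\tau=1+\frac12\operatorname{sign}(\varphi_1\varphi_2)$, where subscripts denote coordinates. At any multiple of $\Theta^*$, the population BTL log-likelihood has derivative $\mathbb E[\lambda\varphi_1\varphi_2]/\sqrt2$ in the direction $e_1e_2^\top$. This follows from (2) and the reflection $(x_2,\varphi_2)\mapsto-(x_2,\varphi_2)$. The derivative is positive because $\lambda$ increases with $\tau$ for fixed $\|\Theta^*\varphi\|$. So no multiple of $\Theta^*$ is stationary, with or without the rank constraint.

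### 4.2 Main Results

With the convention $1/0=\infty$, define

$$
\varepsilon_N(\kappa)=\sqrt{\frac{r(d_x+d_\phi)}{N}}+\min\left\{\Big(\frac{d_\phi}{N}\Big)^{1/3},\sqrt{\frac{d_\phi}{\kappa N}}\right\}.
$$

**Theorem 1 (Estimation Bound).** *Suppose Assumptions 1–3 hold and $N\ge C_0r(d_x+d_\phi)$. With probability at least $0.9$,*

$$
\|\hat\Theta-\Theta^*\|_F\le\beta\le C\varepsilon_N(\kappa^*).
$$

The algorithm does not use $\kappa^*$, and no condition on $\sigma_r$ is required. The usual median over independent batches gives the error bound with probability $1-\delta$, with $N$ replaced by $N/\log(e/\delta)$.

**Theorem 2 (Upper Bound of Sub-optimality).** *On the event of Theorem 1, for every $\rho$, in both the personalization and the distribution shift problem,*

$$
\mathrm{SubOpt}(\hat\pi)\le C\,C^*\varepsilon_N(\kappa^*).
$$

Both bounds are sharp even when the links are logistic and only their temperatures are unknown.

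**Theorem 3 (Minimax Lower Bound).** *Let $x$ and $\varphi$ be independent standard Gaussian vectors. Let $d_\phi\ge3$, $N\ge r(d_x+d_\phi)$ and $\kappa\in[0,1/2]$. There is a deployment problem, with $\|G_\pi\|_F=1$ for all $\pi$, in which the following holds. For every learner there are a parameter $\Theta^*$ with $\kappa^*\ge\kappa$ and links $F_\zeta(t)=\Lambda(\tau(\varphi)t)$, $\tau\in[1/2,2]$, such that*

$$
\mathbb P\big(\mathrm{SubOpt}(\hat\pi)\ge c\,\varepsilon_N(\kappa)\big)\ge1/7 .
$$

*This holds in both policy problems, and also with $\|\hat\Theta-\Theta^*\|_F$ in place of $\mathrm{SubOpt}(\hat\pi)$. The first term of $\varepsilon_N$ remains a lower bound when $\tau\equiv1$.*

Together, the theorems determine the cost of the unknown links. For $\kappa\le(d_\phi/N)^{1/3}$, the problem is as hard as at rank one. Above this threshold, the additional error decreases as $\kappa^{-1/2}$. Once $\kappa\ge d_\phi/(r(d_x+d_\phi))$, the minimax rate is the same as when the BTL model is known to be correct.

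**Remark 2 (The links must be shared across users).** If the temperature may depend jointly on $(x,\varphi)$, the lower bound $(d_\phi/N)^{1/3}$ holds even for $\kappa=1/2$. The proof is in Section S.2.4. The parametric rate thus comes from combining a second direction of disagreement with links that depend only on the comparison.

Finally, we drop Assumption 3. Let $\mathcal N$ be a smallest $1/N$-net, in Frobenius norm, of the unit-norm matrices of rank at most $r$. Let $\check\Theta$ maximize over $\mathcal N$ the statistic

$$
T(A)=\frac1{N(N-1)}\sum_{t\ne t'}y_t\,\mathbf 1\{(x_t-x_{t'})^\top A\varphi_t>0\}.
$$

It ranks each annotator against the other annotators on that annotator's own comparison. It never compares labels generated by different links.

**Theorem 4 (Unknown Context Distribution).** *Suppose Assumptions 1 and 2 hold, $\kappa^*\ge\kappa>0$ and $N\ge r(d_x+d_\phi)$. With probability at least $0.9$,*

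$$
\|\check\Theta-\Theta^*\|_F\le C\kappa^{-3}\sqrt{\frac{r(d_x+d_\phi)}{N}}\,\log N .
$$

*On this event, pessimism with the right-hand side as radius has sub-optimality at most $2C^*$ times that radius.*

## References

- Arcones, M. (1995). A Bernstein-type inequality for U-statistics and U-processes. *Statist. Probab. Lett.* 22.
- Balcan, M.-F., Broder, A. and Zhang, T. (2007). Margin based active learning. *COLT*.
- Balzano, L. and Nowak, R. (2007). Blind calibration of sensor networks. *IPSN*.
- Candès, E. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57.
- Cavanagh, C. and Sherman, R. (1998). Rank estimators for monotonic index models. *J. Econometrics* 84.
- Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* 32.
- Chen, S. and Khan, S. (2003). Rates of convergence for estimating regression coefficients in heteroskedastic discrete response models. *J. Econometrics* 117.
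- Han, A. (1987). Non-parametric analysis of a generalized regression model. *J. Econometrics* 35.
- Horowitz, J. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* 60.
- Kallus, N. (2025). Semiparametric preference optimization: your language model is secretly a single-index model. arXiv:2512.21917.
- Kang, E. H. (2026). Personalized alignment revisited: the necessity and sufficiency of user diversity. arXiv:2605.09119.
- Kang, Y., Hsieh, C.-J. and Lee, T. (2022). Efficient frameworks for generalized low-rank matrix bandit problems. *NeurIPS*.
- Khorasani, S., Mikkola, P. and Grossglauser, M. (2026). Uncertainty-normalized margins for direct preference optimization. arXiv:2609.38647.
- Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.
- Lacoste-Julien, S., Schmidt, M. and Bach, F. (2012). A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
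- Lee, S. J., Sun, W. W. and Liu, Y. (2024). Low-rank contextual reinforcement learning from heterogeneous human feedback. arXiv:2412.19436.
- Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *J. Econometrics* 97.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
- Manski, C. (1975). Maximum score estimation of the stochastic utility model of choice. *J. Econometrics* 3.
- Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. *Ann. Statist.* 49.
- Stoker, T. (1986). Consistent estimation of scaled coefficients. *Econometrica* 54.
- Zhang, C. and Li, Y. (2021). Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. *COLT*.
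- Zhu, B., Jordan, M. and Jiao, J. (2023). Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*.

---

# Supplementary Materials

## S.1 Future Directions

The estimator of Theorem 4 uses exhaustive search, and we have not optimized its dependence on $\kappa$. It would be useful to attain $\varepsilon_N(\kappa)$ efficiently without knowing the context density. Our assumptions also exclude self-selected prompts and a constant coordinate in $x$. The effect of a constant coordinate is confounded with the offsets of the links, so handling it requires a further restriction such as symmetry. The rate for temperatures $\tau_1(x)\tau_2(\zeta)$, with both factors unknown, is also open.

## S.2 Technical Proofs

We abbreviate $d=d_\phi$.

### S.2.1 Preliminaries

**Lemma 1.** *Let $\|B\|_F\le C$, and let $z$ be the projection of $\varphi$ onto a nonzero subspace $H$ with $\dim H\le4$. For every measurable $f\ge0$,*

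$$
\mathbb E\big[e^{-\|B\varphi\|^2}f(z)\big]\gtrsim\int_{z\in H,\ \|z\|\le1/L}f(z)\,dz .
$$

*The same bound holds with $\lambda(\zeta)$ in place of $e^{-\|B\varphi\|^2}$.*

*Proof.* For a unit vector $v\perp H$ and $\|z\|\le1/L$, regularity bounds the conditional density of $v^\top\varphi$ given $z$ by $L^2e^{-t^2/L}$. Decomposing an arbitrary unit vector $v$ along $H$ and $H^\perp$ gives $\mathbb E[(v^\top\varphi)^2\mid z]\le C$ on this ball. Summing over the rows of $B$ yields $\mathbb E[\|B\varphi\|^2\mid z]\le C$. The first claim follows from the conditional Jensen inequality and the lower bound on the density of $z$.

For the second claim, Assumption 2 and Jensen's inequality in $x$ give $\lambda\ge L^{-1}e^{-C\|\Theta^*\varphi\|^2}$. ∎

Since also $\lambda\le L$, there is a constant $b\ge1$ with $b^{-1}I\preceq S\preceq bI$. We fix $R=4b^2$.

We will use two facts that follow from scaling and compactness. First, over a centered ball of fixed radius in a space $H$ of dimension at most four, for $p,p'\in H$,

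$$
\int(p^\top z)^2dz\asymp\|p\|^2,\qquad \int(p^\top z)^2(p'^\top z)^2dz\asymp\|p\|^2\|p'\|^2. \tag{S1}
$$

Second, for every univariate polynomial $P$ of degree at most two and every $\delta>0$,

$$
\int_{-\delta}^{\delta}P(t)^2dt\gtrsim\delta P(0)^2. \tag{S2}
$$

**Lemma 2 (First Stage).** *Let $\theta_j=\Theta^{*\top}u_j$, $q=\langle\theta_1,v_1\rangle$ and $U=(u_1,\dots,u_r)$. For suitable $C_1$ and $C_0$, the following hold with probability at least $0.95$.*

1. *$h\le1$ and $\hat\sigma_1/(2b)\le q\le2b\hat\sigma_1$.*
2. *For $2\le j\le r$, the matrix $W^{(j)}$ with rows $\theta_1/q$ and $\theta_j/q$ belongs to $\mathcal K_j$.*
3. *$\|(I-UU^\top)\Theta^*\|_F\le2b\sqrt r\,\eta$.*
4. *$\mu_2\gtrsim\max\{\kappa^*,(d/n)^{1/3}\}$.*

*Proof.* For unit vectors $u,v$, the variable $(u^\top g)(v^\top\varphi)$ has sub-exponential norm at most $C$. Bernstein's inequality and $1/4$-nets of the two spheres give $\|\hat\Gamma-\Theta^*S\|\le\eta$ with probability at least $0.95$, for $C_1$ large. On this event,

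$$
\|\theta_j-\hat\sigma_jS^{-1}v_j\|\le b\eta,\qquad \sigma_j/b-\eta\le\hat\sigma_j\le b\sigma_j+\eta. \tag{S3}
$$

*Part 1.* Since $r^{-1/2}\le\sigma_1\le1$, a large $C_0$ ensures $\sigma_1/(2b)\le\hat\sigma_1\le2b\sigma_1$ and $h\le1$. The definition of $h$ gives $b\eta\le h\hat\sigma_1/(4b)$. The bounds on $q$ then follow from (S3).

*Part 2.* The same inequalities give $\|\theta_1\|\le2b\hat\sigma_1$ and $\|\theta_j\|\le2b\mu_j\hat\sigma_1$. Dividing by $q$ proves the norm constraints, and the equality constraint holds by the definition of $q$.

If $\mu_j>h$, then $\hat\sigma_j=\mu_j\hat\sigma_1$. With $\bar v=\xi_1v_1+\xi_2v_j$,

$$
\|\xi_1\theta_1+\xi_2\theta_j/\mu_j-\hat\sigma_1S^{-1}\bar v\|\le(|\xi_1|+|\xi_2|)\frac{\hat\sigma_1}{4b}\le\frac{\hat\sigma_1\|\xi\|}{2b}.
$$

Hence $\langle\xi_1\theta_1+\xi_2\theta_j/\mu_j,\bar v\rangle\ge\hat\sigma_1\|\xi\|^2/(2b)$. Dividing by $q$ gives (3).

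*Part 3.* The matrix $(I-UU^\top)\Theta^*$ has rank at most $r$ and operator norm at most $b(\hat\sigma_{r+1}+\eta)\le2b\eta$.

*Part 4.* We have $\sigma_2\le b(\hat\sigma_2+\eta)\le2b\mu_2\hat\sigma_1\le4b^2\mu_2\sigma_1$. Moreover, $\mu_2\ge h\gtrsim(d/n)^{1/3}$ because $\hat\sigma_1\le2b$. ∎

### S.2.2 Curvature and Noise of the Alignment Step

Condition on a first-stage sample satisfying Lemma 2. Fix $j$, and write $\mu=\mu_j$, $\mathcal K=\mathcal K_j$ and $W=W^{(j)}$. Then $h\le\mu\le1$. For $A\in\mathcal K$, define

$$
Q_A(X)=\mathbb E\big[\lambda\,\|M(A\varphi)X\varphi\|^2\big].
$$

Note that $\|A_1\|\ge1$. Put $e=A_1/\|A_1\|$, and let $p^\perp$ denote the component of a vector $p$ orthogonal to $e$.

**Lemma 3 (Curvature).** *For $A\in\mathcal K$ and $\Delta=W-A$, we have $Q_A(\Delta)\gtrsim\|\Delta\|_\mu^2$.*

*Proof.* Let $H$ be the span of the rows of $A$ and $\Delta$. For $z\in H$, define

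$$
P(z)=(A_1^\top z)(\Delta_2^\top z)-(A_2^\top z)(\Delta_1^\top z).
$$

This is the determinant of $(Az,\Delta z)$, so

$$
|P(z)|\le\|Az\|\,\|M(Az)\Delta z\|. \tag{S4}
$$

We first show that

$$
Q_A(\Delta)\gtrsim\mu\|\Delta_1\|^2. \tag{S5}
$$

Assume $\Delta_1\ne0$. Since $\Delta_1\perp v_1$ and $\langle e,v_1\rangle\ge1/R$, we have $|\langle\Delta_1,e\rangle|\le R\|\Delta_1^\perp\|$. Thus $\|\Delta_1^\perp\|\gtrsim\|\Delta_1\|$. Put $\varrho=1/(4RL)$ and consider the slab

$$
\mathcal T=\{te+z':\ |t|\le\varrho\mu,\ z'\in H\cap e^\perp,\ \|z'\|\le\varrho\}.
$$

On $\mathcal T$, we have $\|z\|\le1/L$ and $\|Az\|\le\mu$.

If $\mu=h$, then $M(Az)=I$ on $\mathcal T$. Lemma 1, (S2) in the variable $t$, and (S1) give

$$
Q_A(\Delta)\gtrsim\int_{\mathcal T}(\Delta_1^\top z)^2dz\gtrsim\mu\|\Delta_1^\perp\|^2.
$$

If $\mu>h$, write $A_2^\perp=A_2-t_0A_1$. Applying (3) with $\xi=(-t_0,\mu)$ and the Cauchy-Schwarz inequality gives $\|A_2^\perp\|\ge\mu/R$. Also, $P(z')=-(A_2^\top z')(\Delta_1^\top z')$ for $z'\perp e$. Lemma 1, (S4), (S2) and (S1) therefore give

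$$
Q_A(\Delta)\gtrsim\frac1{\mu^2}\int_{\mathcal T}P(z)^2dz\gtrsim\frac1\mu\int_{\|z'\|\le\varrho}P(z')^2dz'\gtrsim\frac{\|A_2^\perp\|^2\|\Delta_1^\perp\|^2}{\mu}\gtrsim\mu\|\Delta_1\|^2 .
$$

This proves (S5) in both cases.

For the second row, integrate over the whole ball $\|z\|\le1/L$ in $H$, on which $\|Az\|\le2R$. By Lemma 1, (S4), the triangle inequality in $L^2$ and (S1),

$$
Q_A(\Delta)^{1/2}\ge c\|\Delta_2\|-C\mu\|\Delta_1\|.
$$

Since $\mu\le\sqrt\mu$, (S5) now gives $\|\Delta_2\|\lesssim Q_A(\Delta)^{1/2}$. ∎

The next lemma shows that the noise in the first row shrinks by the same factor $\mu$ as its curvature.

**Lemma 4 (Bias and Noise).** *For $A\in\mathcal K$, we have $Q_A(A)\lesssim h^3$ and $\mathbb E[M(A\varphi)_{11}\|\varphi\|^2]\lesssim\mu d$.*

*Proof.* We have $M(a)a=a\,\mathbf 1\{\|a\|\le h\}$ and $\mathbb P(|A_1^\top\varphi|\le h)\le2Lh$. With $\lambda\le L$, this gives the first bound.

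For the second, both cases of the definition of $M$ satisfy

$$
M(a)_{11}\le\frac{2(a_2^2+h^2)}{a_1^2+a_2^2+h^2}.
$$

Fix a coordinate $i$. Let $z$ be the projection of $\varphi$ onto $\operatorname{span}(A_1,A_2,e_i)$, and put $t=e^\top z$. For $a=A\varphi$, we have $|a_1|\ge|t|$ and $a_2^2+h^2\le R^2\mu^2(1+\|z\|^2)$. The displayed ratio increases with $a_2^2+h^2$, so

$$
\mathbb E\big[M(A\varphi)_{11}(e_i^\top\varphi)^2\big]\lesssim\int\frac{\mu^2(1+\|z\|^2)\|z\|^2}{t^2+\mu^2}e^{-\|z\|^2/L}dz\lesssim\int_{\mathbb R}\frac{\mu^2\,dt}{t^2+\mu^2}=\pi\mu.
$$

Summing over $i$ completes the proof. ∎

**Lemma 5 (Convergence).** *For a suitable constant $\alpha$, the iteration (4) satisfies $\mathbb E\|A^{(n+1)}-W\|_\mu^2\lesssim h^3$.*

*Proof.* Fix $A\in\mathcal K$ and let $\Delta=W-A$. For a fresh observation, put $M=M(A\varphi)$ and $\Psi=M\tilde g\varphi^\top$. By (2), independence and Assumption 3,

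$$
\mathbb E[\tilde g\mid\zeta]=\frac q{\hat\sigma_1}\lambda W\varphi,\qquad \mathbb E[\tilde g\tilde g^\top\mid\zeta]\preceq\frac C{\hat\sigma_1^2}I .
$$

Since $M$ is an orthogonal projection and $W=A+\Delta$, Lemmas 2–4 give

$$
\mathbb E\langle\Psi,\Delta\rangle=\frac q{\hat\sigma_1}\mathbb E\big[\lambda\langle MW\varphi,M\Delta\varphi\rangle\big]\ge\frac q{2\hat\sigma_1}\big(Q_A(\Delta)-Q_A(A)\big)\ge\alpha\|\Delta\|_\mu^2-Ch^3 .
$$

This fixes the constant $\alpha>0$. Because $\|Me_i\|^2=M_{ii}\le1$, Lemma 4 also gives

$$
\mathbb E\|\operatorname{diag}(1/\mu,1)\Psi\|_\mu^2=\mu^{-1}\mathbb E\|\Psi_1\|^2+\mathbb E\|\Psi_2\|^2\lesssim d/\hat\sigma_1^2 .
$$

The inner product of $\operatorname{diag}(1/\mu,1)\Psi$ and $\Delta$ associated with $\|\cdot\|_\mu$ equals $\langle\Psi,\Delta\rangle$. Projection onto $\mathcal K$ does not increase the distance to $W\in\mathcal K$. Hence $V_t=\mathbb E\|A^{(t)}-W\|_\mu^2$ satisfies

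$$
V_{t+1}\le\frac{t-1}{t+1}V_t+\frac{Ch^3}{t+1}+\frac{Cd}{\hat\sigma_1^2(t+1)^2}.
$$

Multiply by $t(t+1)$ and sum over $t\le n$, as in Lacoste-Julien, Schmidt and Bach (2012). This yields $V_{n+1}\lesssim h^3+d/(n\hat\sigma_1^2)\le2h^3$. ∎

### S.2.3 Proofs of Theorems 1 and 2

Condition on the event of Lemma 2. Lemma 5 gives

$$
\mathbb E\|q\hat w_1-\theta_1\|^2\lesssim\hat\sigma_1^2h^3/\mu_2,\qquad \mathbb E\|q\hat w_j-\theta_j\|^2\lesssim\hat\sigma_1^2h^3\quad(2\le j\le r).
$$

If $h=R\eta/\hat\sigma_1$, both right-hand sides are at most $\hat\sigma_1^2h^2=R^2\eta^2$. Otherwise they equal $d/(n\mu_2)$ and $d/n\lesssim\eta^2$, respectively. Adding part 3 of Lemma 2, we obtain

$$
\mathbb E\|q\tilde\Theta-\Theta^*\|_F^2\lesssim r\eta^2+\frac d{n\mu_2}.
$$

Since $q>0$ and $\|\Theta^*\|_F=1$, we have $\|\hat\Theta-\Theta^*\|_F\le2\|q\tilde\Theta-\Theta^*\|_F$. For $C_2$ large, Markov's inequality gives $\|\hat\Theta-\Theta^*\|_F\le\beta$ with conditional probability at least $0.95$. Part 4 of Lemma 2 gives $\beta\lesssim\varepsilon_N(\kappa^*)$. This proves Theorem 1.

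On this event, $J(\pi)-2\beta\|G_\pi\|_F\le\hat J(\pi)\le J(\pi)$ for every $\pi$. Therefore

$$
J(\hat\pi)\ge\hat J(\hat\pi)\ge\hat J(\pi^*)\ge J(\pi^*)-2\beta C^*,
$$

which proves Theorem 2. ∎

### S.2.4 Proofs of Theorem 3 and Remark 2

In this section, subscripts on $x$ and $\varphi$ denote coordinates.

**A common reduction.** Suppose $1\le\|\Theta_0\|_F^2\le2$, and let $\mathcal I$ be a set of $m$ entries on which $\Theta_0$ vanishes. For $\omega\in\{\pm1\}^{\mathcal I}$ and $0<\delta\le1/4$, put

$$
\Theta_\omega=\frac1Z\Big(\Theta_0+\frac\delta{\sqrt m}\sum_{(i,j)\in\mathcal I}\omega_{ij}e_ie_j^\top\Big),\qquad Z^2=\|\Theta_0\|_F^2+\delta^2 .
$$

At deployment, the state $s=(i,j)$ is uniform on $\mathcal I$, the context is $e_i$, and the two answers have features $\pm\sqrt m\,e_j$. The state determines the context, so the two policy problems coincide. A policy is a sign vector, and $\|G_\pi\|_F=1$.

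A policy that disagrees with $\omega$ on a fraction $f$ of the entries has sub-optimality $2\delta f/Z$. An estimator whose signs on $\mathcal I$ are wrong on a fraction $f$ has error at least $\delta\sqrt f/Z$.

Let $P_\omega$ be the law of one observation with parameter $\Theta_\omega$ and temperature $\tau_\omega$. Let $P_0$ be the BTL law with parameter $\Theta_0/Z$. The Kullback-Leibler divergence between Bernoulli laws with logits $t$ and $t'$ is at most $(t-t')^2/8$. Thus $\mathrm{KL}(P_\omega^N\|P_0^N)\le m/8$ whenever

$$
\mathbb E\big(\tau_\omega Z\,x^\top\Theta_\omega\varphi-x^\top\Theta_0\varphi\big)^2\le m/N. \tag{S6}
$$

Suppose (S6) holds for all $\omega$, and draw $\omega$ uniformly. Its coordinates are independent, so their mutual informations with the data sum to at most $m/8$. A coordinate guessed with error probability $p$ has mutual information at least $2(1/2-p)^2$. Hence $\mathbb Ef\ge1/4$, and so $\mathbb P(f\ge1/8)\ge1/7$ for some $\omega$. It remains to satisfy (S6) with $\delta$ of the order of each term of $\varepsilon_N(\kappa)$.

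**The first term.** Take $\Theta_0=e_1e_1^\top+e_2e_2^\top$ and $\tau_\omega\equiv1$. Let $\mathcal I$ be the larger of $\{1,\dots,r\}\times\{3,\dots,d\}$ and $\{3,\dots,d_x\}\times\{1,\dots,r\}$. Then $m\asymp r(d_x+d)$, and $\delta=\frac14\sqrt{m/N}$ satisfies (S6). Each $\Theta_\omega$ has rank at most $r$. By Weyl's inequality, its singular value ratio is at least $3/5$.

**The second term.** Take $\Theta_0=e_1e_1^\top+2\kappa e_2e_2^\top$ and $\mathcal I=\{1\}\times\{3,\dots,d\}$, so that $m\ge d/3$. The singular value ratio of $\Theta_\omega$ is $2\kappa/\sqrt{1+\delta^2}\ge\kappa$. Define

$$
\xi=\frac\delta{\sqrt m}\sum_{j\ge3}\omega_{1j}\varphi_j,\qquad \nu=2\kappa\varphi_2,\qquad D=2|\xi|+|\nu| .
$$

Then $\xi\sim N(0,\delta^2)$, and $\varphi_1,\xi,\nu$ are independent. The first two coordinates of $Z\Theta_\omega\varphi$ and $\Theta_0\varphi$ are $(\varphi_1+\xi,\nu)$ and $(\varphi_1,\nu)$, and the others vanish. Choose

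$$
\tau_\omega(\varphi)=\begin{cases}\varphi_1/(\varphi_1+\xi),&|\varphi_1|>D,\\1,&|\varphi_1|\le D.\end{cases}
$$

This temperature lies in $[2/3,2]$. When $|\varphi_1|>D$, it cancels the change in the first coordinate and satisfies $|\tau_\omega-1|\le2|\xi/\varphi_1|$.

Integrate first over $x$ and then over $\varphi_1$, whose density is at most $1/2$. The left side of (S6) is at most

$$
\mathbb E\Big[\xi^2\mathbf 1\{|\varphi_1|\le D\}+\frac{4\xi^2\nu^2}{\varphi_1^2}\mathbf 1\{|\varphi_1|>D\}\Big]\le5\,\mathbb E[\xi^2D]\lesssim\delta^2(\delta+\kappa).
$$

So (S6) holds for $\delta=c\min\{(d/N)^{1/3},\sqrt{d/(\kappa N)}\}$. Using whichever construction has the larger $\delta$ proves Theorem 3.

**Remark 2.** Use the second construction with $\kappa=1/2$, and put $t=x_1\varphi_1+x_2\varphi_2$. Take $\tau_\omega=t/(t+x_1\xi)$ when $|t|>2|x_1\xi|$, and $\tau_\omega=1$ otherwise. Given $x$ and $\xi$, the variable $t$ is $N(0,x_1^2+x_2^2)$. The left side of (S6) is therefore

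$$
\mathbb E\big[x_1^2\xi^2\mathbf 1\{|t|\le2|x_1\xi|\}\big]\le2\,\mathbb E\big[x_1^2|\xi|^3\big]\lesssim\delta^3 .
$$

We may thus take $\delta=c(d/N)^{1/3}$. ∎

### S.2.5 Proof of Theorem 4

Write $\Theta=\Theta^*$. Fix $A\ne\Theta$ with $\|A\|_F=1$, and put $\delta=\|A-\Theta\|_F$. Let $\vartheta\in[0,\pi]$ be the angle between $a=A\varphi$ and $w=\Theta\varphi$, both of which are nonzero almost surely. For an independent copy $x'$ of $x$, define

$$
\psi=\mathbf 1\{(x-x')^\top w>0\}-\mathbf 1\{(x-x')^\top a>0\}.
$$

Then $\mathcal D(A)=T(\Theta)-T(A)$ is a U-statistic whose kernel is the symmetrization of $y\psi$. Given $\zeta$, let $\Pi$ be the projection onto a plane containing $a$ and $w$. The event $\psi\ne0$ says that $\Pi(x-x')$ lies in a double wedge of angle $\vartheta$, one side of which is orthogonal to $w$.

**Step 1: $\mathbb E\mathcal D(A)\gtrsim\kappa^2\delta^2$.** Exchanging $x$ and $x'$ changes the sign of $\psi$ almost surely. Since $F_\zeta$ is increasing,

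$$
\mathbb E\mathcal D(A)=\tfrac12\mathbb E\big[|F_\zeta(x^\top w)-F_\zeta(x'^\top w)|\,|\psi|\big].
$$

Restrict to the event that $\|\Pi x'\|$ and $\|\Pi(x-x')\|$ are both at most $1/(2L)$. There the joint density is at least $L^{-2}$, and the difference of the link values is at least $L^{-1}e^{-L\|w\|^2}|(x-x')^\top w|$. Integrating over the wedge in polar coordinates gives

$$
\mathbb E\mathcal D(A)\gtrsim\mathbb E\big[e^{-L\|w\|^2}\|w\|(1-\cos\vartheta)\big].
$$

Let $\Omega=e^{-(L+1)(\|a\|^2+\|w\|^2)}$. Both $\|a\|^2\|w\|$ and $\|a\|$ are at most $e^{\|a\|^2+\|w\|^2}$, and $1-\cos\vartheta\ge\max\{\frac12\sin^2\vartheta,-\cos\vartheta\}$. Using Lagrange's identity, we obtain

$$
\mathbb E\mathcal D(A)\gtrsim\sum_{i,j}\mathbb E\big[\Omega\,(a_iw_j-a_jw_i)^2\big],\qquad \mathbb E\mathcal D(A)\gtrsim-\mathbb E[\Omega\,a^\top w]. \tag{S7}
$$

Let $\Delta=A-\langle A,\Theta\rangle\Theta$ and $\operatorname{sym}X=(X+X^\top)/2$. Each $a_iw_j-a_jw_i$ is a quadratic form in a projection of $\varphi$ of dimension at most four. Its matrix is $\operatorname{sym}(\Delta_i\Theta_j^\top-\Delta_j\Theta_i^\top)$. By Lemma 1 and the equivalence of norms on such forms, the first bound in (S7) is at least a constant times

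$$
\sum_{i,j}\big\|\operatorname{sym}(\Delta_i\Theta_j^\top-\Delta_j\Theta_i^\top)\big\|_F^2=\|\Delta\|_F^2+\|\Delta\Theta^\top\|_F^2-\|\Theta^\top\Delta\|_F^2\ge(1-\sigma_1^2)\|\Delta\|_F^2 .
$$

The equality follows by expanding and using $\langle\Delta,\Theta\rangle=0$ and $\|\Theta\|_F=1$.

We have $1-\sigma_1^2\ge\kappa^2/2$ and $\|\Delta\|_F^2=\delta^2\|A+\Theta\|_F^2/4$. This proves the claim when $\|A+\Theta\|_F\ge c_0$, for any fixed constant $c_0>0$. Otherwise, Lemma 1 applied to each row of $\Theta$ gives

$$
-\mathbb E[\Omega\,a^\top w]\ge\mathbb E[\Omega\|w\|^2]-\mathbb E[\|a+w\|\|w\|]\ge c-Cc_0 .
$$

For $c_0$ small, the second bound in (S7) proves the claim in this case too.

**Step 2: variance.** Polar coordinates centered at $\Pi x$ and the upper density bound give

$$
\mathbb E\big[|\psi|\,\big|\,x,\zeta\big]\lesssim\vartheta\,(1+\|\Pi x\|),
$$

and the same holds with $x'$ in place of $x$. By Jensen's inequality and independence, the first Hoeffding projection of the kernel has variance at most $C\,\mathbb E\vartheta^2$. Likewise, $\mathbb E\mathcal D(A)\lesssim(\mathbb E\vartheta^2)^{1/2}$.

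To bound $\mathbb E\vartheta^2$, note that

$$
\vartheta^2\lesssim\min\Big\{1,\frac{\|a-w\|^2}{\|w\|^2}\Big\}\le\frac{\|a-w\|^2+\delta^2}{\|w\|^2+\delta^2}.
$$

Let $z_i$ be the coordinates of $\varphi$ along the right singular vectors of $\Theta$. Then $\|w\|^2\ge\sum_{i<j}\sigma_i^2\sigma_j^2(z_i^2+z_j^2)$. The weights $\sigma_i^2\sigma_j^2$ sum to at least $(1-\sigma_1^2)/2\ge\kappa^2/4$. By convexity, $(\|w\|^2+\delta^2)^{-1}$ is at most $4\kappa^{-2}$ times a weighted average of the terms $(z_i^2+z_j^2+\delta^2)^{-1}$.

For every unit vector $v$, the density bound in at most three dimensions gives

$$
\mathbb E\,\frac{1+(v^\top\varphi)^2}{z_i^2+z_j^2+\delta^2}\lesssim\log(4/\delta).
$$

Summing over the rows of $A-\Theta$, weighted by their squared norms, yields $\mathbb E\vartheta^2\lesssim\kappa^{-2}\delta^2\log(4/\delta)$.

**Step 3: union bound.** We use two published results.

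- For a U-statistic of order two, with kernel bounded by one and first projection of variance $V$, the deviation from the mean exceeds $C(\sqrt{Vu/N}+u/N)$ with probability at most $4e^{-u}$ (Arcones, 1995).
- The net satisfies $|\mathcal N|\le(9N)^{(d_x+d+1)r}$ (Candès and Plan, 2011, Lemma 3.1).

Put $k=r(d_x+d)$. With probability at least $0.9$, every $A\in\mathcal N$ satisfies

$$
|\mathcal D(A)-\mathbb E\mathcal D(A)|\lesssim\frac{\max\{\|A-\Theta\|_F,1/N\}}{\kappa}\sqrt{\frac kN}\log N+\frac{k\log N}N .
$$

For a net point $A_0$ within $1/N$ of $\Theta$, this bound and Step 2 give $\mathcal D(A_0)\lesssim k\log N/(\kappa N)$. By definition, $\mathcal D(\check\Theta)\le\mathcal D(A_0)$. If $\delta=\|\check\Theta-\Theta\|_F<1/N$, there is nothing to prove. Otherwise, Step 1 gives

$$
\kappa^2\delta^2\lesssim\frac\delta\kappa\sqrt{\frac kN}\log N+\frac{k\log N}{\kappa N}.
$$

Solving for $\delta$ proves the estimation bound. The policy bound follows as in the proof of Theorem 2. ∎
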